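# The order of the critical image resolution in the planar Poisson log-convolution model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the log-convolution model, the log-intensity of a spatial point process is the convolution of an unknown function $\beta$ with an observed image. The infill limit theorems proposed for this model require the number $p$ of parameters to be $o(\theta^{1/4})$, where $\theta$ is the order of the mean number of points. We determine, up to a constant factor, how large $p$ can be. We consider Poisson processes on the periodic unit square, an image with $p$ pixels whose discrete Fourier transform has no zero, and a function $\beta$ at the same resolution. The convolution is bounded by a known constant, and no sparsity is assumed. Let
$$p^*=\theta\left(\frac{\log\log\log\theta}{\log\theta\,\log\log\theta}\right)^{1/2}.$$
If $p$ exceeds a large multiple of $p^*$, no estimator of a standardized Fourier coefficient of $\beta$ attains the rate $\theta^{-1/2}$ uniformly, even up to a power of $\log\theta$. If $p$ lies between $(\log\theta)^4$ and a small multiple of $p^*$, we construct an estimator that is asymptotically normal with the Cramér–Rao variance. The latter range includes resolutions at which the Poisson likelihood has no maximizer, with probability tending to one.

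*Keywords:* Point processes; Intensity function; Convolution; Infill asymptotics; Minimax lower bound.

## 1. Introduction

The intensity of a spatial point pattern is usually related to a covariate $Z$ through the value of $Z$ at the same location. For eye-movement data, where $Z$ is an image, nearby values also matter. This led Coeurjolly, Cuevas-Pacheco and Descary (2020) to the log-convolution model, which we write as
$$\rho(s)=\theta\exp\{(\beta*Z)(s)\},\qquad s\in W.\tag{1}$$
They express (1) as a log-linear model in $p$ Fourier coefficients of $\beta$ and fit it by a penalized Poisson likelihood. For fixed $p$ and $\theta\to\infty$, their Theorem 1 gives the rate $\theta^{-1/2}$ and asymptotic normality. They point out that $p$ grows quickly with the resolution of the image, and indicate that their theorem should extend to $p^4/\theta\to0$. The aim of this paper is to find how far this condition can be relaxed when any estimator is allowed.

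For general point processes with $s$ non-zero coefficients, Choiruddin, Coeurjolly and Letué (2023) prove such an extension when $\max(p^4,s^2p^3)/\theta\to0$. For independent data, the classical normal theory of maximum likelihood in exponential families and log-spline models covers dimensions up to about the square root of the sample size $n$ (Portnoy, 1988; Stone, 1990). Higher-order bias reduction reaches dimension $n^\alpha$, $\alpha<1$, for sufficiently smooth functionals (Koltchinskii, 2022; Koltchinskii and Li, 2023). In a missing data model, Robins et al. (2015) obtain efficiency with projections of dimension $n/(\log n)^2$. None of these results locates the limit for (1).

We find it for planar Poisson processes when $Z$ and $\beta$ are digital images with $p$ pixels, $\beta$ is identifiable, and the periodic convolution $\beta*Z$ is bounded by a known constant. The critical number of points per pixel is of order
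$$\Lambda=\left(\frac{\log\theta\,\log\log\theta}{\log\log\log\theta}\right)^{1/2}.\tag{2}$$
Below a small multiple of $\Lambda$, every estimator of a standardized coefficient loses a factor $e^{\Lambda/20}$ on the parametric rate in the worst case. Above a large multiple of $\Lambda$, and provided $p\ge(\log\theta)^4$, nothing is lost, not even in the asymptotic variance. Since $\Lambda=o(\log\theta)$, efficient estimation remains possible when $\theta^{1-o(1)}$ pixels contain no point.

Section 2 describes the model and shows where the Poisson likelihood fails. Section 3 states the main result and explains the origin of (2). Section 4 discusses its scope. The proofs are given in Appendices A–C.

## 2. Background, model and estimation

### 2.1. Background and notation

Let $\mathbf X$ be a Poisson process with bounded intensity $\rho$ on a bounded domain. For bounded functions $h,h_1,\dots,h_n$,
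$$\mathbb E\sum^{\ne}_{x_1,\dots,x_n\in\mathbf X}\prod_{l=1}^n h_l(x_l)=\prod_{l=1}^n\int h_l\rho,\qquad \operatorname{Var}\sum_{x\in\mathbf X}h(x)=\int h^2\rho.\tag{3}$$
The restrictions of $\mathbf X$ to disjoint sets are independent. Assigning independent random labels to the points splits $\mathbf X$ into independent Poisson processes. The likelihood ratio of the intensity $\lambda e^f$ with respect to the constant intensity $\lambda$ is
$$\exp\Big\{\sum_{x\in\mathbf X}f(x)-\lambda\int(e^f-1)\Big\}.\tag{4}$$
See Møller and Waagepetersen (2004) for these facts.

### 2.2. The log-convolution model for digital images

Divide $W=[0,1)^2$ into $p=m^2$ square pixels, and let $Z$ and $\beta$ be constant on each pixel. The convolution is periodic, as in the Fourier expansion of Coeurjolly et al. (2020). It is computed exactly, so no truncation is needed.

We dilate $W$ by the factor $m$. Pixels become unit squares of the torus $(\mathbb R/m\mathbb Z)^2$, and we call their $p$ corners *nodes*. To each node $i$ we attach the function
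$$y_i(x)=(1-|x_1-i_1|)_+(1-|x_2-i_2|)_+ .$$
These functions satisfy $\sum_iy_i=1$ and $\int y_i=1$. The convolution of two pixel indicators is a multiple of some $y_i$. Hence (1) becomes
$$\rho=\lambda e^{f},\qquad f=\sum_if_i\,y_i,\qquad\lambda=\theta/p.\tag{5}$$
Up to a shift and a factor $1/p$, the array $(f_i)$ is the circular convolution of the two arrays of pixel values. If the discrete Fourier transform of $Z$ has no zero, the map $\beta\mapsto(f_i)$ is a bijection onto $\mathbb R^p$.

Let $\beta_\kappa$ and $Z_\kappa$ be the Fourier coefficients on $W$. For $|\kappa_1|,|\kappa_2|<m/2$,
$$\beta_\kappa Z_\kappa=\frac{s_\kappa}{p}\sum_if_i\,e^{-2\pi\mathrm i\,\kappa\cdot i/m},\qquad s_\kappa=\prod_{l=1}^2\Big\{\frac{\sin(\pi\kappa_l/m)}{\pi\kappa_l/m}\Big\}^2\in[(2/\pi)^4,1].$$
By *standardized coefficients* we mean $Z_0\beta_0$ and the real and imaginary parts of $|Z_\kappa|\beta_\kappa$ for such $\kappa\neq0$. Each of them has the form
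$$L(f)=p^{-1}\sum_ia_if_i\tag{6}$$
with known weights satisfying $\max_i|a_i|\le1$ and $p^{-1}\sum_i a_i^2\ge1/100$. We therefore study general functionals (6).

### 2.3. Estimation by Poisson likelihood

The Fisher information in (5) is $\lambda\mathbf S_f$, where $\mathbf S_f=(\int y_iy_je^f)_{i,j}$. Define
$$w_f=\sum_i(\mathbf S_f^{-1}a)_i\,y_i,\qquad \sigma_f^2=p^{-1}a^\top\mathbf S_f^{-1}a,\qquad \Delta_f=\frac1\theta\Big\{\sum_{x\in\mathbf X}w_f(x)-\lambda\int w_fe^f\Big\}.$$
By (3), $\operatorname{Var}\Delta_f=\sigma_f^2/\theta$, which is the Cramér–Rao bound for $L(f)$. It is also the variance given by Theorem 1(ii) of Coeurjolly et al. (2020) for a Poisson process when all coefficients are retained.

Let $\mathcal F_B=\{f:\max_i|f_i|\le B\}$. The following elementary result shows that maximizing (4) is not enough at high resolution. Part (i) is an instance of the familiar square-root barrier.

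**Proposition 1.** *Let $\mathbf X$ be a Poisson process with intensity (5), and let $\theta\to\infty$.*

*(i) Assume $f=0$, $a_i\equiv1$, $p\le\theta$ and $p^2/\theta\to\infty$. With probability tending to one, every maximizer $\hat f$ of (4) satisfies $L(\hat f)\le-cp/\theta$, where $c>0$ is an absolute constant.*

*(ii) Assume $f\in\mathcal F_B$ and $\lambda=o(\log\theta)$. With probability tending to one, (4) has no maximizer over $(f_i)\in\mathbb R^p$.*

## 3. Infill asymptotic results

### 3.1. Notation and main result

The resolution $p$, the image and the weights may depend on $\theta$. We write $\mathrm P_f$ and $\mathbb E_f$ for probability and expectation under (5), and work under the following assumption.

**[H]** The process $\mathbf X$ is Poisson with intensity (5). The function $f$ ranges over $\mathcal F_B$, where $B>0$ is fixed and known. The weights satisfy $\max_i|a_i|\le1$ and $p^{-1}\sum_ia_i^2\ge a_*$ for a fixed $a_*>0$.

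**Theorem 1.** *Assume [H], let $\theta\to\infty$, and define $\Lambda$ by (2). There are positive constants $c_0,C_0,C$, depending only on $B$, for which the following statements hold.*

*(i) If $p\ge\theta/(c_0\Lambda)$, then*
$$\liminf_{\theta\to\infty}\ \inf_{\hat L}\ \sup_{f\in\mathcal F_B}\mathrm P_f\Big\{|\hat L-L(f)|\ge\theta^{-1/2}e^{\Lambda/20}\Big\}\ge\frac12,$$
*where the infimum is over all estimators.*

*(ii) If $(\log\theta)^4\le p\le\theta/(C_0\Lambda)$, there is an estimator $\hat L$ such that, for large $\theta$,*
$$\sup_{f\in\mathcal F_B}\theta\,\mathbb E_f\{\hat L-L(f)-\Delta_f\}^2\le Cp/\theta.\tag{7}$$
*Consequently, uniformly over $\mathcal F_B$,*
$$\sqrt\theta\,\{\hat L-L(f)\}/\sigma_f\xrightarrow{d}N(0,1)\qquad\text{and}\qquad\theta\,\mathbb E_f\{\hat L-L(f)\}^2/\sigma_f^2\to1.$$

The critical resolution is thus of order $p^*=\theta/\Lambda$. This order is the same for every standardized coefficient and for every image whose discrete Fourier transform has no zero.

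### 3.2. Origin of the threshold

We describe the proofs informally. Perturb $f$ by a plateau covering nine nodes and by a peak at the central node. The data enter through two statistics, $T$ for the plateau and $T_0$ for the peak. A point that carries information on the peak lies on the plateau, so $T_0>0$ forces $T\ge1$. To account for the peaks near which no point falls, an estimator must extrapolate a Laplace transform from $[1,\infty)$ to $0$. At accuracy $\theta^{-1/2}$, the cost of this extrapolation is exponential in $\Lambda$. The probability that it is needed is exponentially small in $\lambda$. The two effects balance when $\lambda\asymp\Lambda$.

The lower bound uses two priors built from a polynomial, in the tradition of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The closest earlier argument is that of Wu and Yang (2019), who exploit the growth of Chebyshev polynomials across a gap in support size estimation.

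The estimator first converts part of the data into continuous variables with natural parameters $f_i$. These give nearly unbiased estimates by integration by parts (Hudson, 1978; see Coeurjolly and Møller, 2014, for point processes). The conversion draws on splitting (Nummelin, 1978), parameter-free rejection sampling (Brennan, Bresler and Huleihel, 2018) and the smoothing of a lattice by noise (Micciancio and Regev, 2007). It fails at a given node with probability at most $e^{-c\lambda}$, and the costly extrapolation is essentially confined to such nodes. A one-step correction then brings the variance down to $\sigma_f^2/\theta$.

## 4. Discussion

For digital images and Poisson data, the condition $p^4/\theta\to0$ can be relaxed to $p\le\theta/(C_0\Lambda)$ by changing the estimator. No method can go further by more than a constant factor. The estimator of Appendix B is designed to show that the lower bound has the right order, and we make no claim about its behaviour at practical sample sizes.

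The lower bound carries over to any class of point processes containing the Poisson ones, whereas the upper bound uses the Poisson assumption throughout. The least favourable functions are not required to have a sparse spectrum, so Theorem 1(i) does not exclude gains under sparsity.

Both proofs use the fact that the convolution of two digital images is bilinear on each pixel. They do not cover the version of the model in which the log-intensity is a truncated Fourier series. Its critical dimension remains open, as do the best constants $c_0$ and $C_0$.

## References

Brennan, M., Bresler, G., Huleihel, W., 2018. Reducibility and computational lower bounds for problems with planted sparse structure. *Proc. Conference on Learning Theory*.

Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Choiruddin, A., Coeurjolly, J.-F., Letué, F., 2023. Adaptive lasso and Dantzig selector for spatial point processes intensity estimation. *Bernoulli* 29.

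Coeurjolly, J.-F., Cuevas-Pacheco, F., Descary, M.-H., 2020. A convolution type model for the intensity of spatial point processes applied to eye-movement data. arXiv:2012.09659.

Coeurjolly, J.-F., Møller, J., 2014. Variational approach for spatial point process intensity estimation. *Bernoulli* 20.

Hudson, H.M., 1978. A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.* 6.

Koltchinskii, V., 2022. Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.* 50.

Koltchinskii, V., Li, M., 2023. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Micciancio, D., Regev, O., 2007. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37.

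Møller, J., Waagepetersen, R.P., 2004. *Statistical Inference and Simulation for Spatial Point Processes*. Chapman and Hall/CRC.

Nummelin, E., 1978. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43.

Portnoy, S., 1988. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., van der Vaart, A., 2015. Higher order estimating equations for high-dimensional models. arXiv:1512.02174.

Stone, C.J., 1990. Large-sample inference for log-spline models. *Ann. Statist.* 18.

Szegő, G., 1975. *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Wu, Y., Yang, P., 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

## Appendix A. Proof of Theorem 1(i)

In the appendices, $\theta$ is large and $c,C$ are positive constants that depend only on $B$ and may change between occurrences. We put $\ell_1=\log\theta$, $\ell_2=\log\ell_1$ and $\ell_3=\log\ell_2$. The total variation norm of a measure is denoted by $\|\cdot\|$. In this appendix $\lambda\le c_0\Lambda$ with $c_0\le1$.

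### A.1. A Laplace transform that is large at the origin

**Lemma 1.** *Let $k=\lfloor\ell_1/(8\ell_3)\rfloor$, $A=\ell_2/20$ and $R=k/A$. There is a signed measure $\varsigma$ on $[-B,0]$ with $\|\varsigma\|\le\theta^{1/7}$ whose transform $H(t)=\int e^{st}\varsigma(\mathrm ds)$ satisfies $H(0)\ge e^{\Lambda/13}$, $H\ge0$ on $[0,1]$, and*
$$|H(t)|+|H'(t)|\le Ck^2\big(1+e^{2At}\mathbf 1\{t>R\}\big),\qquad t\ge1.$$

*Proof.* Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and put
$$Q(t)=\mathcal T_k\Big(1-\frac{2(t-1)}R\Big),\qquad\varphi(t)=\frac{1-e^{-Bt/k}}{Bt/k},\qquad H=Q\varphi^k.$$
The functions $\varphi(t)$ and $t\varphi(t)$ are transforms of measures on $[-B/k,0]$ with norms $1$ and $2k/B$. The roots of $\mathcal T_k$ lie in $[-1,1]$, so $Q(t)=2^{k-1}\prod_{l=1}^k(\alpha_l-2t/R)$ with $|\alpha_l|\le4$. Hence $H$ is the transform of a measure on $[-B,0]$ of norm at most
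$$(8+8A/B)^k=e^{k\{\ell_3+O(1)\}}\le\theta^{1/7}.$$

We have $Q\ge1$ on $[0,1]$, and
$$H(0)=\mathcal T_k(1+2/R)\ge\tfrac12(1+2/\sqrt R)^k\ge\tfrac12e^{\sqrt{kA}}\ge e^{\Lambda/13},$$
because $\sqrt{kA}\sim\Lambda/\sqrt{160}$.

On $[1,R+1]$ we have $|Q|\le1$. For $t>R+1$ we have $|Q(t)|\le(4t/R)^k\le e^{2At}$. Finally, $|\mathcal T_k'|\le k^2\max(1,|\mathcal T_k|)$ on $\mathbb R$, while $0<\varphi^k\le1$ and $|(\varphi^k)'|\le B$ on $[0,\infty)$. These bounds give the last assertion. ∎

### A.2. Two priors on one patch

Fix a node $i$ and let $\bar y=\sum_{|j-i|_\infty\le1}y_j$. This function vanishes outside the *patch* $i+(-2,2)^2$ and equals one on the support of $y_i$. Consider
$$f=s\bar y+vy_i,\qquad(s,v)\in[-B,0]\times\{0,B\},$$
whose node values lie in $[-B,B]$. By (4), its likelihood ratio with respect to $\mathrm P_0$ is $\exp\{sT+vT_0-\lambda\Phi(s,v)\}$, where
$$T=\sum_{x\in\mathbf X}\bar y(x),\qquad T_0=\sum_{x\in\mathbf X}y_i(x),\qquad\Phi(s,v)=\int(e^f-1),\qquad|\Phi|\le16e^B.$$
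Note that $T_0>0$ implies $T\ge1$.

Let $N$ be the number of points in the patch. Then $T_0\le T\le N$, and $N$ is Poisson with mean $16\lambda$ under $\mathrm P_0$. We have
$$\mathbb E_0(e^{2BN};N\ge1)\le\mathbb E_0(Ne^{2BN})\le C\lambda e^{C\lambda}.$$
Since $j!\ge(j/e)^j$, $R=\ell_1^{1-o(1)}$ and $\lambda\le\ell_1^{1/2+o(1)}$, we also have
$$\mathbb E_0(e^{(2B+4A)N};N>R)\le\sum_{j>R}\big(C\lambda\ell_1^{1/5}/R\big)^j\le\lambda.$$
Lemma 1 now gives
$$J:=\mathbb E_0\big[\{|H(T)|+|H'(T)|\}^2e^{2BT_0};\,T\ge1\big]\le Ck^4\lambda e^{C\lambda}.$$
Put $E=e^{\Lambda/100}$ and $\varepsilon=\theta^{-1/2}/E$. We choose $c_0$, depending only on $B$, so small that
$$J\le E\min(\lambda,1)\qquad\text{and}\qquad\exp(16e^B\lambda)\le E.$$

Define the signed measure
$$\mu(\mathrm ds,\mathrm dv)=\varepsilon\,e^{\lambda\Phi(s,v)}\,\varsigma(\mathrm ds)\,(\delta_B-\delta_0)(\mathrm dv).$$
Then $\|\mu\|\le2\theta^{1/7-1/2}\to0$. The integral of the likelihood ratio against $\mu$ is $\varepsilon\Psi$, where
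$$\Psi=H(T)(e^{BT_0}-1).$$
This variable vanishes unless $T\ge1$, so $\mathbb E_0\Psi^2\le J$. The measure $\mu'=\mu-\varepsilon(\mathbb E_0\Psi)\delta_{(0,0)}$ has total mass zero. Therefore
$$\pi_\pm=(1-\|\mu'\|)\delta_{(0,0)}+|\mu'|\pm\mu'$$
are probability measures. The two corresponding mixture densities are at least $1/2$, and their difference is $2\varepsilon(\Psi-\mathbb E_0\Psi)$. Their $\chi^2$ divergence, in either order, is thus at most
$$8\varepsilon^2J\le8/(pE).\tag{8}$$

We next compare the means of the two priors. We use $e^{\lambda\Phi(s,v)}=\mathbb E_0e^{sT+vT_0}$, the positivity of $H$ on $[0,1]$, and $\mathrm P_0(N=0)=e^{-16\lambda}\ge1/E$. They give
$$\int v\,\mathrm d\mu'=\varepsilon B\,\mathbb E_0\{H(T)e^{BT_0}\}\ge\varepsilon B\big(e^{\Lambda/13}/E-\sqrt E\big),\tag{9}$$
$$\Big|\int s\,\mathrm d\mu'\Big|=\varepsilon\,\big|\mathbb E_0\{H'(T)(e^{BT_0}-1)\}\big|\le\varepsilon\sqrt E.\tag{10}$$

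### A.3. Conclusion

At least $a_*p/2$ nodes satisfy $a_i^2\ge a_*/2$. Among them we can select at least $a_*p/98$ whose mutual $\ell^\infty$ distances are at least $4$. Their patches are disjoint.

Under the prior $\Pi_+$, draw $(s,v)$ independently for each selected node $i$, from $\pi_+$ if $a_i>0$ and from $\pi_-$ otherwise. Set $f=0$ outside the patches. Define $\Pi_-$ by exchanging $\pi_+$ and $\pi_-$. Both priors are supported by $\mathcal F_B$. By (8) and independence, the $\chi^2$ divergence between the two laws of $\mathbf X$ is at most $e^{8/E}-1$. Their total variation distance therefore tends to zero.

The patch of node $i$ contributes $(a_iv+a_i's)/p$ to $L(f)$, with $|a_i'|\le9$. Put $\delta_\theta=\theta^{-1/2}e^{\Lambda/20}$. By (9) and (10), for some $c'>0$ depending on $B$ and $a_*$,
$$\int L\,\mathrm d\Pi_+-\int L\,\mathrm d\Pi_-\ge c'\theta^{-1/2}e^{(1/13-1/50)\Lambda}\ge4\delta_\theta.$$
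Under each prior, the variance of $L(f)$ is at most $C/p=C\lambda/\theta=o(\delta_\theta^2)$.

Given an estimator $\hat L$, test $\Pi_+$ against $\Pi_-$ by comparing $\hat L$ with the midpoint of the two means. By Chebyshev's inequality, the two error probabilities sum to at most
$$2\sup_{f\in\mathcal F_B}\mathrm P_f\{|\hat L-L(f)|\ge\delta_\theta\}+o(1).$$
By the total variation bound, they sum to at least $1-o(1)$. This proves (i). ∎

## Appendix B. Proof of Theorem 1(ii)

Here $C_0\Lambda\le\lambda\le\theta$ with $C_0\ge1$. In particular, any fixed power of $\ell_1$ can be absorbed into a factor $e^{-c\lambda}$. All bounds are uniform over $\mathcal F_B$. We first construct a randomized estimator. Split $\mathbf X$ into independent Poisson processes $\mathbf X^0,\dots,\mathbf X^3$ with intensity $\tau e^f$, where $\tau=\lambda/4$. The *pixel of a node* is the pixel having that node as its lower left corner.

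### B.1. Continuous observations of the node values

**Sampling principle.** Suppose that a vector $V$ has law proportional to $e^{\langle f,t\rangle}\nu(\mathrm dt)$, with $\nu$ known. Let $\gamma$ be a known finite measure whose image $\gamma'$ under a known map $S$ satisfies $\gamma'\le\nu$. Accept $V$ with probability $(\mathrm d\gamma'/\mathrm d\nu)(V)$, and then draw $\xi$ from $\gamma$ conditioned on $S(\xi)=V$.

This procedure does not depend on $f$. It succeeds with probability $\int e^{\langle f,t\rangle}\mathrm d\gamma'/\int e^{\langle f,t\rangle}\mathrm d\nu$. Given success, $\xi$ has law proportional to $e^{\langle f,S(\xi)\rangle}\gamma(\mathrm d\xi)$.

**Variables extracted from one pixel.** Consider a Poisson process with intensity $e^f$ on the pixel of $i$, and put $i'=i+(0,1)$. Let $y(x)\in\mathbb R^4$ collect the functions $y_j(x)$ of the four corners, and let $e_j$ be the corresponding coordinate vectors. The vector $V=\sum_xy(x)$ has a law of the above form with $\nu=\sum_{n\ge0}\nu_1^{*n}/n!$, where $\nu_1$ is the image of Lebesgue measure under $y$.

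In suitable affine coordinates on the hyperplane $\{\sum_jt_j=2\}$, the vector $y(x)+y(x')$ is
$$(x_1+x_1',\ x_2+x_2',\ x_1x_2+x_1'x_2').$$
This map has rank three when $x\ne x'$. Thus $\nu_1^{*2}$ dominates a multiple of Lebesgue measure on a ball of this hyperplane, of radius $3\delta$ say, where $\delta\le1$ is an absolute constant.

Let $\nu_0$ be Lebesgue measure on the concentric ball of radius $\delta$. Since $|y(x)-e_i|\le\delta$ on a set of positive measure, $\nu_1^{*3}\ge c\,\nu_0*\delta_{e_i}$. Therefore
$$\nu\ge c\,\nu_0*(\delta_0+\delta_{e_i})\qquad\text{and}\qquad\nu\ge c\,\nu_0*\mathrm{Unif}\{u(e_{i'}-e_i):0\le u\le\delta\}.$$
With probability at least $c$, the sampling principle thus produces a Bernoulli variable with odds $e^{f_i}$. Alternatively, it produces a variable on $[0,\delta]$ with density proportional to $e^{(f_{i'}-f_i)u}$.

The restriction of $\mathbf X^1$ to the pixel provides $\lfloor\tau\rfloor$ independent copies of this process. Use half of them for each purpose. Let $K=\lfloor c_1\lambda\rfloor$, where $c_1=c_1(B)$ is small, and $h=\lfloor\eta K\rfloor$, where $\eta\le1$ is fixed in Lemma 2. With probability at least $1-e^{-c\lambda}$ there are at least $K$ successes of each kind. Summing the first $K$ outputs of the first kind and the first $h$ of the second gives independent variables $N_i$ and $U_i$, with laws proportional to
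$$g(n)e^{f_in}\quad(n\in\mathbb Z)\qquad\text{and}\qquad\omega(u)e^{(f_{i'}-f_i)u}\,\mathrm du.\tag{11}$$
Here $\omega$ is the density of a sum of $h$ independent uniform variables on $[0,\delta]$, and
$$g(t)=\frac{K!}{\Gamma(t+1)\Gamma(K-t+1)}.$$

Put $\epsilon=1/\{7(1+e^B)\}$ and $I_l=[l\epsilon K,(1-l\epsilon)K]$, so that the mean of $N_i$ lies in $I_7$. For complex $t$ within distance $\epsilon K/2$ of $I_1$, Stirling's formula gives
$$(\log g)'(t)=\log\frac{K-t}t+O(K^{-1}),\qquad(\log g)''(t)=-\frac K{t(K-t)}+O(K^{-2}).\tag{12}$$

**Lemma 2.** *If $\eta=\eta(B)\le\epsilon/4$ is small enough, then uniformly in $t,t'\in I_1$ and $s\in\mathbb R$,*
$$\sum_{u\in s+\mathbb Z}\omega(u)g(t+u)g(t'-u)=\{1+O(e^{-cK})\}\int\omega(u)g(t+u)g(t'-u)\,\mathrm du.$$

*Proof.* Until the last line, constants do not depend on $\eta$. By (12),
$$g(t+u)g(t'-u)=g(t)g(t')e^{xu}v(u),$$
where $x$ is real, $|x|\le C$, and $v$ is analytic with $|\log v(u)|\le C|u|^2/K$ for $|u|\le\epsilon K/2$.

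Let $\phi(z)=\delta^{-1}\int_0^\delta e^{zu}\mathrm du$, so that $\int\omega(u)e^{zu}\mathrm du=\phi(z)^h$. We have $|\phi(x+2\pi\mathrm ij)|<\phi(x)$ for integers $j\ne0$, and $\phi(z)=O(1/|\operatorname{Im}z|)$ in vertical strips. By compactness there is $\varrho\in(0,1)$ such that, for $j\neq0$,
$$|\phi(z)|\le\min(e^{-c},C/|j|)\,\phi(x)\qquad\text{whenever }|z-x-2\pi\mathrm ij|\le\varrho.$$
We apply Cauchy's inequality to the $r$th derivative of $\phi^h$ at the points $x+2\pi\mathrm ij$. Poisson summation then yields, for $0\le r\le h$,
$$\Big|\sum_{u\in s+\mathbb Z}\omega(u)u^re^{xu}-\int\omega(u)u^re^{xu}\mathrm du\Big|\le C(h/\varrho)^re^{-ch}\phi(x)^h.\tag{13}$$

For small $\eta$, Cauchy's inequality on $|u|=2h/\varrho$ bounds the Taylor coefficients of $v$ by $|v_r|\le e^{C\eta h}\{\varrho/(2h)\}^r$. The support of $\omega$ lies in $[0,h]$, where $v$ is within $e^{C\eta h}2^{-h}$ of its Taylor polynomial of degree $h$. Apply (13) to each term of this polynomial, and with $r=0$ to control the remainder. The sum and the integral of $\omega(u)e^{xu}v(u)$ then differ by at most
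$$Ce^{C\eta h}(e^{-ch}+2^{-h})\phi(x)^h.$$
The integral is at least $e^{-C\eta h}\phi(x)^h$. Taking $\eta$ small proves the lemma. ∎

Let $D=\lfloor\ell_1^2\rfloor\le m$. Cut each column of nodes into *blocks* of between $D$ and $2D$ consecutive nodes. Let $q_i$ be the probability density proportional to $g(t)e^{f_it}\mathbf 1_{I_2}(t)$.

**Lemma 3.** *For each block there is a randomized procedure, not depending on $f$ and using only $\mathbf X^1$ on the pixels of that block, which succeeds with probability at least $1-e^{-c\lambda}$. On success it returns a variable $\zeta_i$ for each node of the block. Conditionally on which blocks succeed, any set of at most eight returned variables has joint density $\{1+O(\theta^{-10})\}\prod_iq_i$.*

*Proof.* Number the nodes of the block $1,\dots,d$ from bottom to top. Declare failure unless (11) is available at all of them. Put
$$V_j=N_j+U_{j-1}-U_j,$$
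with $U_0$ and $U_d$ replaced by $0$. The vector $V$ lies in $\mathcal H=\{t\in\mathbb R^d:\sum_jt_j\in\mathbb Z\}$. We equip each hyperplane of $\mathcal H$ with $\mathrm dt_1\cdots\mathrm dt_{d-1}$. By (11), the density of $V$ is proportional to $e^{\langle f,t\rangle}F(t)$, where
$$F(t)=\sum_u\prod_{j<d}\omega(u_j)\prod_{j\le d}g(t_j-u_{j-1}+u_j).$$
Here $u_0=u_d=0$, and each other $u_j$ ranges over $\mathbb Z-(t_1+\dots+t_j)$.

Let $\gamma$ be the measure on $\mathcal H\times\mathbb R^{d-1}$ with density $\prod_{j\le d}(g\mathbf 1_{I_2})(\zeta_j)\prod_{j<d}\omega(u_j)$. Its image under $t_j=\zeta_j+u_{j-1}-u_j$ has density
$$\tilde F(t)=\int\prod_{j<d}\omega(u_j)\prod_{j\le d}(g\mathbf 1_{I_2})(t_j-u_{j-1}+u_j)\,\mathrm du.$$
If $\tilde F(t)>0$, each $t_j$ is within $h$ of $I_2$. We can then apply Lemma 2 to $u_1,\dots,u_{d-1}$ in turn. All terms are non-negative, so the relative errors multiply. Since $d\le2\ell_1^2$, we obtain
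$$\tilde F\le(1+e^{-cK})F\ \text{ on }\mathcal H,\qquad\tilde F\ge(1-e^{-cK})F\ \text{ on }\mathcal H\cap I_3^d.$$
By Hoeffding's inequality, $V\in I_3^d$ with probability at least $1-e^{-cK}$. The sampling principle, applied to $\gamma/(1+e^{-cK})$, therefore succeeds with probability at least $1-e^{-c\lambda}$. It returns a vector $\zeta$ with density proportional to $\prod_jq_j(\zeta_j)$ on $\mathcal H$.

It remains to show that the constraint $\sum_j\zeta_j\in\mathbb Z$ has little effect on a few coordinates. By (12), $\log q_j$ is $C$-Lipschitz on $I_2$. Hence the density of $q_j$ modulo $1$ lies between $c$ and $C$. A convolution of $n$ such densities on the circle is $1+O\{(1-c)^{n-1}\}$ uniformly.

For a set $\mathcal J$ of at most eight indices, the density of $(\zeta_j)_{j\in\mathcal J}$ is proportional to $\prod_{j\in\mathcal J}q_j(\zeta_j)$ times such a convolution, with $n\ge D-8$, evaluated at $-\sum_{j\in\mathcal J}\zeta_j$. The claim follows because $e^{-cD}=O(\theta^{-10})$ and the blocks are independent. ∎

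**Local statistics.** Fix a smooth function $\alpha:\mathbb R\to[0,1]$, supported in $I_3$, equal to one on $I_4$, and with $|\alpha'|\le C$. For $|u|\le1$ define
$$G_i(u)=\frac{(\alpha g)(\zeta_i-u)}{g(\zeta_i)}$$
if the block of $i$ succeeds, and $G_i(u)=0$ otherwise. By (12), $|G_i(u)|+|G_i'(0)|\le C$. Also $0\le G_i(0)\le1$. If $\zeta_i$ had exactly the density $q_i$, a change of variable and differentiation in $u$ would give
$$\mathbb EG_i(u)=e^{uf_i}\,\mathbb EG_i(0),\qquad\mathbb EG_i'(0)=f_i\,\mathbb EG_i(0).\tag{14}$$
By Lemma 3, these identities hold up to $O(\theta^{-10})$.

By (12), there is $t_i^*\in I_6$ with $-(\log g)'(t_i^*)=f_i$, and
$$q_i(t)\le CK^{-1/2}\exp\{-c(t-t_i^*)^2/K\}.$$
Call $i$ *regular* if its block succeeds and $\zeta_i\in I_5$. This event has probability at least $1-e^{-c\lambda}$. At a regular node, $G_i(0)=1$ and $d_i:=G_i'(0)-f_i=O(|\zeta_i-t_i^*|/K)$. Consequently,
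$$\log G_i(u)=u(f_i+d_i)+O(\lambda^{-1})\ \text{ at regular nodes},\qquad\mathbb E(d_i^4;\,i\text{ regular})\le C\lambda^{-2}.\tag{15}$$

### B.2. Extrapolation across irregular nodes

By (14), the statistic $G_i'(0)$ misses the fraction $1-\mathbb EG_i(0)$ of $f_i$. This fraction is at most $e^{-c\lambda}$, but it can be far larger than $\theta^{-1/2}$. We recover it from nodes further to the right.

**Lemma 4.** *There are functions $\psi_0,\psi_1$ on $[1,\ell_1^2]$ such that, for $l=0,1$,*
$$\sup_{|x|\le B}\Big|\int\psi_l(t)e^{tx}\mathrm dt-x^l\Big|\le\theta^{-10},\qquad\int|\psi_l(t)|\,\ell_1^{16t}\,\mathrm dt\le e^{C\Lambda}.$$

*Proof.* In this proof let $A=64\ell_2$ and $k=\lceil30\ell_1/\ell_3\rceil$. The Laguerre polynomials $\mathcal L_j$ satisfy $|\mathcal L_j(z)|\le e^{z/2}$ for $z\ge0$ (Szegő, 1975, (7.21.3)). Their Laplace transform and generating function give
$$b_j:=A\int_0^\infty e^{(x-A)s}\mathcal L_j(As)\,\mathrm ds=\frac{(-x/A)^j}{(1-x/A)^{j+1}},\qquad\sum_{j\ge0}b_j\mathcal L_j(z)=e^{xz/A},$$
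locally uniformly in $z\in\mathbb C$. For $s\ge0$ define
$$\psi_l(1+s)=A^{1+l}e^{-As}\sum_{j\le k}\mathcal L_j^{(l)}(-A)\,\mathcal L_j(As).$$
Then
$$\int_1^\infty\psi_l(t)e^{tx}\mathrm dt=x^l-e^xA^l\sum_{j>k}b_j\mathcal L_j^{(l)}(-A).$$

The formula $\mathcal L_j(-A)=\sum_n\binom jnA^n/n!$ shows that $|\mathcal L_j^{(l)}(-A)|\le(j+1)e^{2\sqrt{jA}}$. For $j>k\ge A$ this is at most $e^{3j}$. The error in the last display is therefore at most $CA(C/A)^k=\theta^{-30+o(1)}$. Moreover,
$$|\psi_l(1+s)|\le A^2(k+1)^2e^{2\sqrt{kA}}e^{-As/2}\le e^{C\Lambda-As/2}.$$
This gives the second bound of the lemma, since $\ell_1^{16t}=e^{At/4}$. It also shows that restricting $\psi_l$ to $[1,\ell_1^2]$ changes the first integral by $O(e^{-\ell_1^2})$. ∎

**Lemma 5.** *Let $1\le r\le\bar r:=\lceil\ell_1\rceil$, and write $i+l$ for the node $i+(l,0)$. There is a statistic $V_{i,r}$, depending only on $G_{i+r}$ and on $\mathbf X^3$ in the pixels of $i,\dots,i+r-1$, such that*
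$$(\mathbb EV_{i,r}^2)^{1/2}\le e^{Cr\Lambda},\qquad|\mathbb EV_{i,r}-f_i\,\mathbb EG_{i+r}(0)|\le\theta^{-10}e^{Cr\Lambda}.$$

*Proof.* Relabel the nodes $0,\dots,r$. For $t=(t_0,\dots,t_{r-1})\in[1,\ell_1^2]^r$, put $s_l=t_0+\dots+t_l$ and $s_{-1}=0$. Define
$$u_l=\lceil s_l\rceil-s_l\in[0,1),\qquad n_l=\lceil s_l\rceil-\lceil s_{l-1}\rceil=t_l+u_l-u_{l-1}.$$
Then $n_l$ is an integer in $[1,2t_l]$. Choose sites $z_{l,1},\dots,z_{l,n_l}$ as follows: one lies at distance $u_l$ to the right of node $l$, and the others lie at node $l$. Since $f$ is affine between consecutive nodes,
$$\sum_{l,j}f(z_{l,j})=\sum_{l<r}\{(n_l-u_l)f_l+u_lf_{l+1}\}=\sum_{l<r}t_lf_l+u_{r-1}f_r.\tag{16}$$

On a closed pixel, let $\mathcal K(z,x)$ be the $L^2$ reproducing kernel of the polynomials of degree at most $\bar r$ in each variable. Its Legendre expansion gives $|\mathcal K|\le(\bar r+1)^4\le\ell_1^5$. The function $\sum_{n\le\bar r}f^n/n!$ belongs to this space and is within $C^{\bar r}/\bar r!$ of $e^f$. Hence
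$$\int\mathcal K(z,x)e^{f(x)}\mathrm dx=e^{f(z)}\{1+O(\theta^{-11})\}.$$

Define
$$M(t)=\prod_{l<r}\Big\{\tau^{-n_l}\sum^{\ne}_{x_1,\dots,x_{n_l}}\prod_{j=1}^{n_l}\mathcal K(z_{l,j},x_j)\Big\},$$
where the $l$th sum is over points of $\mathbf X^3$ in the pixel of $l$. There are $O(\ell_1^3)$ sites, so (3) and (16) give
$$\mathbb EM(t)=\{1+O(\theta^{-10})\}\exp\Big(\sum_{l<r}t_lf_l+u_{r-1}f_r\Big).$$
A Poisson variable with mean $b$ has $n$th moment at most $(b+n)^n$. The $l$th factor of $M(t)$ therefore has $L^2$ norm at most
$$\{\ell_1^5(e^B+2n_l)\}^{n_l}\le\ell_1^{8n_l}\le\ell_1^{16t_l},$$
and the factors are independent.

Now set
$$V_{i,r}=\int\psi_1(t_0)\prod_{l=1}^{r-1}\psi_0(t_l)\,M(t)\,G_r(-u_{r-1})\,\mathrm dt.$$
Minkowski's inequality and Lemma 4 give the first bound. By (14) and the independence of $\mathbf X^1$ and $\mathbf X^3$,
$$\mathbb E\{M(t)G_r(-u_{r-1})\}=\{\mathbb EG_r(0)+O(\theta^{-10})\}\exp\Big(\sum_{l<r}t_lf_l\Big).$$
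Integrating and using both parts of Lemma 4 gives the second bound. ∎

Define
$$Y_i=G_i'(0)+\sum_{r=1}^{\bar r}V_{i,r}\prod_{l=0}^{r-1}\{1-G_{i+l}(0)\},\qquad \chi_i=Y_i-G_i'(0)-f_i\{1-G_i(0)\}.$$
The nodes $i,\dots,i+\bar r$ lie in different columns, so the factors within each summand are independent. Put $\pi_l=\mathbb EG_{i+l}(0)$. Then
$$\mathbb E\{1-G_{i+l}(0)\}^2\le1-\pi_l\le e^{-c\lambda}.$$
By Lemma 5, the $r$th summand has $L^2$ norm at most $e^{r(C\Lambda-c\lambda/2)}$.

We now fix $C_0$ so large that $C\Lambda\le c\lambda/4$ in this bound. This is the step that requires $\lambda$ to be of order at least $\Lambda$. It gives $\mathbb E\chi_i^2\le e^{-c\lambda}$, with a new $c$. The sum of the means telescopes:
$$\mathbb E\chi_i=f_i\Big\{\sum_{r=1}^{\bar r}\pi_r\prod_{l<r}(1-\pi_l)-(1-\pi_0)\Big\}+O(\theta^{-10})=-f_i\prod_{l=0}^{\bar r}(1-\pi_l)+O(\theta^{-10})=O(\theta^{-10}).$$
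The variables $\chi_i$ and $\chi_j$ are independent when $|i-j|_\infty>2D$. Therefore
$$\mathbb E\Big(\sum_ia_i\chi_i\Big)^2\le CpD^2e^{-c\lambda}+Cp^2\theta^{-20}\le Cp/\lambda^2.\tag{17}$$

### B.3. The estimator and its error

Repeat the construction of Section B.1 independently with $\mathbf X^2$. Let $\check f_i$ be the resulting value of $G_i'(0)$, truncated to $[-B,B]$. By (15), $\mathbb E(\check f_i-f_i)^2\le C/\lambda$. Put $\check w=w_{\check f}$.

The Gram matrix of the $y_i$ has eigenvalues in $[1/9,1]$, so those of $\mathbf S_f$ lie in $[e^{-B}/9,e^B]$. In the expansion
$$\mathbf S_f^{-1}=e^{-B}\sum_{l\ge0}(\mathbf I-e^{-B}\mathbf S_f)^l,$$
the $l$th power has spectral norm at most $(1-c)^l$ and at most $(2l+1)^2$ non-zero entries per row. Hence $|w_f|\le C$, and likewise $|\check w|\le C$.

The coefficient vector of $\check w-w_f$ is $\mathbf S_{\check f}^{-1}$ applied to the vector with entries $\int y_iw_f(e^f-e^{\check f})$. It follows that
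$$\mathbb E\int(\check w-w_f)^2\le C\,\mathbb E\int(\check f-f)^2\le Cp/\lambda.\tag{18}$$

For a pixel $P$, write $i\in P$ for its four corners, and put $G_P=\prod_{i\in P}G_i(0)$. The randomized estimator is
$$\tilde L=\frac1p\sum_ia_iY_i+\frac1p\sum_P\Big[\frac{G_P}\tau\sum_{x\in\mathbf X^0\cap P}\check w(x)-\int_P\check w(x)\prod_{i\in P}G_i\{y_i(x)\}\,\mathrm dx\Big].$$

Let $\Xi(w)=\tau^{-1}\sum_{x\in\mathbf X^0}w(x)-\int we^f$, and let $\bar w$ equal $G_P\check w$ on each pixel $P$. Since $a_i=\int y_iw_fe^f$, we have the exact decomposition
$$p\{\tilde L-L(f)\}=\Xi(w_f)+\Xi(\bar w-w_f)+\sum_P\xi_P+\sum_ia_i\chi_i,\tag{19}$$
where
$$\xi_P=\int_P\Big[w_fe^f\sum_{i\in P}y_i\{G_i'(0)-f_iG_i(0)\}-\check w\Big\{\prod_{i\in P}G_i(y_i)-e^fG_P\Big\}\Big].$$
The last term of (19) is bounded in (17). For the second term, we condition on $\bar w$ and use (3) and (18):
$$\mathbb E\,\Xi(\bar w-w_f)^2=\tau^{-1}\mathbb E\int(\bar w-w_f)^2e^f\le\frac C\lambda\Big(\frac p\lambda+pe^{-c\lambda}\Big)\le\frac{Cp}{\lambda^2}.$$

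For the third term, note that $|\xi_P|\le C$. Condition on $\check w$ and on which blocks succeed. If the $\zeta_i$ were independent with densities $q_i$, then (14) would show that each $\xi_P$ is centred. Pixels without a common corner would then give independent variables. Such a pair involves eight nodes, so Lemma 3 gives $\mathbb E(\xi_P\xi_{P'})=O(\theta^{-10})$.

If the four corners of $P$ are regular, (15) gives
$$\prod_{i\in P}G_i(y_i)=e^f\Big\{1+\sum_{i\in P}y_id_i+O\Big(\max_{i\in P}d_i^2+\lambda^{-1}\Big)\Big\},$$
and hence
$$\xi_P=\int_P(w_f-\check w)e^f\sum_{i\in P}y_id_i+O\Big(\max_{i\in P}d_i^2+\lambda^{-1}\Big).$$
Because $\check w$ is independent of the $d_i$, we obtain
$$\mathbb E\xi_P^2\le\frac C\lambda\,\mathbb E\int_P(\check w-w_f)^2+\frac C{\lambda^2}+Ce^{-c\lambda}.$$
Each pixel shares a corner with nine pixels, including itself. With (18), this yields $\mathbb E(\sum_P\xi_P)^2\le Cp/\lambda^2$.

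Combining the three bounds,
$$\mathbb E\{\tilde L-L(f)-p^{-1}\Xi(w_f)\}^2\le\frac C{p\lambda^2}=\frac{Cp}{\theta^2}.$$
Finally, let $\hat L=\mathbb E(\tilde L\mid\mathbf X)$. This average is taken over the auxiliary randomization only, so it does not depend on $f$. Each point of $\mathbf X$ belongs to $\mathbf X^0$ with probability $1/4$. Hence $\mathbb E\{p^{-1}\Xi(w_f)\mid\mathbf X\}=\Delta_f$, and Jensen's inequality gives (7).

By [H], $e^{-B}a_*\le\sigma_f^2\le9e^B$. The cumulant of order $n\ge3$ of $\sqrt\theta\Delta_f$ is $\theta^{-n/2}\lambda\int w_f^ne^f=O(\theta^{1-n/2})$. Thus $\sqrt\theta\Delta_f/\sigma_f$ converges to $N(0,1)$ uniformly over $\mathcal F_B$. The remaining assertions follow from (7), since $p/\theta\to0$. ∎

## Appendix C. Proof of Proposition 1

Put $T_i=\sum_{x\in\mathbf X}y_i(x)$. A maximizer of (4) satisfies $\lambda\int y_ie^{\hat f}=T_i$ at every node.

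(i) Let $u_i=T_i/\lambda-1$. Jensen's inequality gives $\int y_i\hat f\le\log(1+u_i)$. Summing over $i$, we get
$$L(\hat f)\le\frac1p\sum_i\log(1+u_i)\le\frac1p\sum_iu_i-\frac1{4p}\sum_i\min(u_i^2,1).$$
The first term on the right equals $\#\mathbf X/\theta-1=O_{\mathrm P}(\theta^{-1/2})=o_{\mathrm P}(p/\theta)$.

Since $\lambda\ge1$, we have $\mathbb Eu_i^2=4/(9\lambda)$ and $\mathbb Eu_i^4\le4/\lambda^2$. The Paley–Zygmund inequality gives $\mathrm P\{u_i^2\ge2/(9\lambda)\}\ge1/81$. The $u_i$ have finite dependence range, so with probability tending to one this event occurs at $p/100$ nodes or more. This proves (i).

(ii) No maximizer exists if some $T_i$ vanishes. There are $\lfloor m/2\rfloor^2\ge c\theta/\log\theta$ nodes whose functions $y_i$ have non-overlapping supports. At these nodes the events $\{T_i=0\}$ are independent, and each has probability at least $\exp(-4e^B\lambda)=\theta^{-o(1)}$. One of them therefore occurs with probability tending to one. ∎
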